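# A SHORT PROOF THAT ONE HIDDEN LAYER DOES NOT LOCALIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the theorem of Chui, Li, and Mhaskar that Heaviside networks with one hidden layer fail to provide localized approximation in two or more variables. The proof consists of integrating one finite difference over a cube, and it uses neither compactness nor the Fourier transform. It applies to every measurable response function and yields a sharp estimate. We also treat general integrable targets and small neighborhoods of the cube, and we include a brief proof that two hidden layers suffice.

## 1. Introduction

Since the work of Cybenko [4] and others, it has been known that sigmoidal networks with one hidden layer approximate every continuous function on a compact set, provided that the number of neurons may grow. Chui, Li, and Mhaskar [2] asked whether a *fixed* number of neurons can approximate the characteristic function of a cube. Their main theorem [2, Theorem 2.2] says that this is impossible for the Heaviside response function in dimension at least two.

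Their proof has two parts. The first, which occupies three propositions, shows that a limit of networks with $m$ neurons is again such a network. A closedness theorem of this kind in $L^p$ was later proved by Kainen, Kůrková, and Vogt [6], while Petersen, Raslan, and Voigtlaender [9] showed that closedness fails for the usual continuous response functions. The second part shows, by the Fourier transform, that no network is exactly equal to the characteristic function of a cube. Elementary arguments are known for this second part. One is due to Blum and Li [1]. Another follows from a lemma of Lu [7], whose proof, credited there to F. Petrov, takes successive differences to show that an integrable finite sum of periodic functions is zero. Similarly, van Nuland [8, Theorem 6.1] uses translations indexed by sets of neurons to show that a nonzero network cannot vanish at infinity. These results concern a single network, so they do not dispose of the first part.

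The purpose of this note is to remove the first part altogether. We use the same device as [7] and [8]: a sum of $m$ ridge functions is annihilated by a mixed difference of order $m$. This fact is classical (cf. [10], and [5] for its differential form). Our addition is to prescribe the lengths of the steps as $2,4,\dots,2^m$, whatever the weights may be. The identity then gives a lower bound for the error on a compact set depending only on $m$, and no limit of networks has to be identified.

The argument also covers the sigmoidal functions of bounded variation, for which the theorem was conjectured in [2]. We claim no priority for this extension, since the sequel [3] gives lower bounds on the size of localized networks with general response functions. We know [3] only from its abstract and have not compared proofs with it. No result from the literature is used below.

## 2. Localized approximation by networks of fixed size

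Throughout, $s\ge 2$ is an integer and $\lambda$ is Lebesgue measure on $\mathbf R^s$. For $\mathbf x=(x^{(1)},\dots,x^{(s)})$ we write $|\mathbf x|_\infty:=\max_j|x^{(j)}|$. We put $Q_L:=[-L,L]^s$ and $Q:=Q_1$, and $\chi_Q$ is the characteristic function of $Q$. For measurable $g$ and $A$, let

$$\|g\|_{1,A}:=\int_A|g|\,d\lambda,$$

the value $+\infty$ being allowed.

Given $\sigma:\mathbf R\to\mathbf R$, we write $\Pi_{m,l,s,\sigma}$, as in [2], for the functions computed by networks having at most $m$ neurons in at most $l$ hidden layers. Thus $\Pi_{m,1,s,\sigma}$ consists of the functions

$$P(\mathbf x)=\sum_{k=1}^m c_k\,\sigma(\mathbf w_k\cdot\mathbf x+b_k),\qquad \mathbf w_k\in\mathbf R^s,\quad b_k,c_k\in\mathbf R. \tag{2.1}$$

For two layers we need only the fact that $\sigma(P+b)\in\Pi_{m+1,2,s,\sigma}$ for every such $P$ and every $b\in\mathbf R$.

**Definition 2.1** ([2]). Networks with $l$ hidden layers and response function $\sigma$ provide *localized approximation* if, for some fixed $m$, there are $P_1,P_2,\ldots\in\Pi_{m,l,s,\sigma}$ with $\|\chi_Q-P_n\|_{1,K}\to0$ for each compact $K\subset\mathbf R^s$.

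The theorem of Chui, Li, and Mhaskar is the last assertion of the following theorem, in the case $\sigma=\chi_{[0,\infty)}$.

**Theorem 2.2.** *Let $\sigma:\mathbf R\to\mathbf R$ be measurable, $m\ge1$, and $K:=Q_{2^{m+1}}$. Then*

$$\|\chi_Q-P\|_{1,K}\ge 2^s,\qquad P\in\Pi_{m,1,s,\sigma}. \tag{2.2}$$

*In particular, networks with one hidden layer and response function $\sigma$ do not provide localized approximation.*

Equality holds in (2.2) for $P=0$. Hence, on $K$, no network with $m$ neurons does better than the zero function.

It is remarked in [2] that the obstruction is not peculiar to the target $\chi_Q$. Part (a) of the next theorem confirms this for all integrable targets. Part (b) shows that the obstruction is already present on any neighborhood of $Q$.

**Theorem 2.3.** *Let $\sigma$ be measurable, $m\ge 1$, and $P\in\Pi_{m,1,s,\sigma}$.*

(a) *If $f\in L^1(\mathbf R^s)$, $L>0$, and $K:=Q_{2^{m+1}L}$, then*

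$$\|f-P\|_{1,K}\ge\|f\|_{1,Q_L}-\|f\|_{1,\mathbf R^s\setminus Q_L}. \tag{2.3}$$

*Consequently, if a sequence in $\Pi_{m,1,s,\sigma}$ converges to $f$ in $L^1$ on every compact set, then $f=0$ almost everywhere.*

(b) *If $0<\delta\le1$, then*

$$\|\chi_Q-P\|_{1,Q_{1+\delta}}\ge\left(\frac{\delta}{2^m(s-1)}\right)^s. \tag{2.4}$$

For contrast, we include the qualitative part of [2, Theorem 2.3], without the restriction $\sup|\sigma|<2s/(2s-1)$ imposed there. The network is the one constructed in [2], with simpler parameters. The rates of approximation and the spline wavelets studied in that paper are not considered here.

**Theorem 2.4.** *Let $\sigma$ be a bounded Borel function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Then networks with two hidden layers and response function $\sigma$ provide localized approximation, with $m=2s+1$.*

## 3. Proofs of the theorems in §2

*Proof of Theorem 2.2.* Let $P$ be given by (2.1). Since $s\ge2$, we can choose vectors $\mathbf h_k$ with

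$$\mathbf w_k\cdot\mathbf h_k=0,\qquad|\mathbf h_k|_\infty=2^k,\qquad k=1,\dots,m.$$

For $S\subseteq\{1,\dots,m\}$, put $\mathbf h_S:=\sum_{k\in S}\mathbf h_k$. Then

$$\sum_S(-1)^{|S|}P(\mathbf x+\mathbf h_S)=0,\qquad\mathbf x\in\mathbf R^s, \tag{3.1}$$

because, for $k\notin S$, the $k$th neuron makes opposite contributions to the terms indexed by $S$ and $S\cup\{k\}$.

If $S\ne T$ and $k$ is the largest index lying in exactly one of them, then

$$|\mathbf h_S-\mathbf h_T|_\infty\ge2^k-\sum_{j=1}^{k-1}2^j=2. \tag{3.2}$$

Hence, with $C:=(-1,1)^s$, the cubes $C+\mathbf h_S$ are pairwise disjoint, and only the one with $S=\emptyset$ meets $Q$. They all lie in $K$, since $|\mathbf h_S|_\infty\le2^{m+1}-2$. By (3.1), we therefore have

$$1=\sum_S(-1)^{|S|}(\chi_Q-P)(\mathbf x+\mathbf h_S),\qquad\mathbf x\in C. \tag{3.3}$$

Integration over $C$ gives

$$2^s\le\sum_S\|\chi_Q-P\|_{1,C+\mathbf h_S}\le\|\chi_Q-P\|_{1,K}.$$

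This is (2.2). As $K$ does not depend on $P$, no sequence in $\Pi_{m,1,s,\sigma}$ can satisfy Definition 2.1. □

Apart from measurability, the proof uses only that each neuron is constant in some direction. Different neurons may therefore have different response functions. We also note that (3.1) remains true when the vectors $\mathbf h_k$ are multiplied by arbitrary real numbers. This is all that is needed for the next proof.

*Proof of Theorem 2.3.* We keep the notation $\mathbf h_k$, $\mathbf h_S$.

(a) The identity (3.1), with steps $L\mathbf h_k$, gives

$$|P(\mathbf x)|\le\sum_{S\ne\emptyset}|P(\mathbf x+L\mathbf h_S)|.$$

The cubes $(-L,L)^s+L\mathbf h_S$ with $S\neq\emptyset$ are pairwise disjoint and lie in $K\setminus Q_L$. Integrating over $(-L,L)^s$, we get $\|P\|_{1,Q_L}\le\|P\|_{1,K\setminus Q_L}$. Thus,

$$\|f\|_{1,Q_L}\le\|f-P\|_{1,Q_L}+\|P\|_{1,K\setminus Q_L}\le\|f-P\|_{1,K}+\|f\|_{1,K\setminus Q_L},$$

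which implies (2.3). Unless $f=0$ almost everywhere, the right side of (2.3) is positive for some $L$ depending only on $f$. The last assertion of (a) follows.

(b) Put

$$t:=2^{-m-1}\delta,\qquad \eta:=\frac{2t}{s-1},\qquad C:=(1-\eta,1)^s\subset Q.$$

After replacing $\mathbf h_k$ by $-\mathbf h_k$ where necessary, we may assume that the coordinates of each $\mathbf h_k$, and hence of each $\mathbf h_S$, have a nonnegative sum.

Let $S\ne\emptyset$. By (3.2), some coordinate of $t\mathbf h_S$ has absolute value at least $2t$. If that coordinate is negative, the other $s-1$ coordinates add up to at least $2t$. In either case $t\mathbf h_S$ has a coordinate not less than $\eta$, so that $C+t\mathbf h_S$ does not meet $Q$. Therefore (3.3) holds for the present cube $C$, with $t\mathbf h_S$ in place of $\mathbf h_S$.

The cubes $C+t\mathbf h_S$, $S\subseteq\{1,\dots,m\}$, are pairwise disjoint by (3.2), since $\eta\le2t$. They lie in $Q_{1+\delta}$, since $|t\mathbf h_S|_\infty<\delta$. Integration over $C$ now gives $\eta^s\le\|\chi_Q-P\|_{1,Q_{1+\delta}}$, which is (2.4). □

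*Proof of Theorem 2.4.* Let

$$T_n(\mathbf x):=\sum_{j=1}^s\Big[\sigma\big(n(1+x^{(j)})\big)+\sigma\big(n(1-x^{(j)})\big)\Big],\qquad P_n:=\sigma\big(n(T_n-2s+\tfrac12)\big),$$

so that $P_n\in\Pi_{2s+1,2,s,\sigma}$. Suppose that no coordinate of $\mathbf x$ equals $\pm1$. Then $T_n(\mathbf x)$ tends to the number of positive quantities among $1\pm x^{(j)}$, $1\le j\le s$. This number is $2s$ if $\mathbf x\in Q$ and at most $2s-1$ otherwise. Hence $P_n\to\chi_Q$ almost everywhere. By the bounded convergence theorem, $\|\chi_Q-P_n\|_{1,K}\to0$ for every compact $K$. □
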